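# The Price of Not Knowing Who Is Corrupted: Lower Bounds for Adversarially Robust Nash Equilibria in Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing an Adversarially Robust Nash Equilibrium (ARNEQ), in which each of $n$ agents guards against the corruption of any $k$ others. We show that the problem is hard even with one state and a common reward. Let $k$ exceed an absolute constant, let $n\ge 2k$, and let $\epsilon$ be below a fixed inverse polynomial of $k$. Then every randomized algorithm needs $\epsilon^{-\Omega(k)}$ queries to find an $\epsilon$-ARNEQ in games with at most $1/\epsilon$ actions per agent. This holds even if each query returns an accurate approximation of a worst-case attack and of a robust best response, and the exponent is optimal up to a constant factor. When $k$ is part of the input and the reward is given by a circuit, the problem is CLS-hard at inverse-polynomial accuracy. In contrast, a team facing one known adversary admits a fully polynomial approximation scheme. Finally, if the corrupted set may depend on the state, we show PPAD-hardness for three agents with a common reward and $k=1$.

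## 1 Introduction

Agents that are trained together may be compromised after deployment, and they rarely know beforehand which of them will be affected. Nika et al. (2024) model this situation through the Adversarially Robust Nash Equilibrium (ARNEQ). Each agent assumes that it stays intact, and maximizes its value against the worst corruption of up to $k$ other agents. They prove that such equilibria exist and propose an independent gradient method for learning them.

Their method has no convergence guarantee, and none of polynomial order should be expected in general-sum games. They therefore ask whether guarantees become possible in structured games, perhaps under a restricted attack model. In particular, they ask whether the potential function of a potential game can be put to use.

The most favorable case is a game with one state and a common reward. If the corrupted set is known, the remaining agents share one worst-case objective, and any sequence of $\epsilon$-improvements ends within $1/\epsilon$ steps. One may hope that an unknown corrupted set only makes the worst-case attack harder to find, so that a good attack solver restores fast convergence.

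We show that this hope fails for every algorithm, including centralized ones. The difficulty comes from a feature specific to the ARNEQ: each agent disregards the attacks in which it is itself corrupted. Our contributions are as follows.

- First, we prove an $\epsilon^{-\Omega(k)}$ query lower bound for one-state common-reward games with at most $1/\epsilon$ actions per agent. It holds for large $k$, $n\ge2k$ and $\epsilon\le1/\mathrm{poly}(k)$, against an oracle that approximately solves both the attacker's and each defender's problem (Theorem 1).
- Second, we show that for circuit-given rewards and growing $k$, the problem is CLS-hard with $\epsilon=1/\mathrm{poly}(n)$. Attacks and best responses can be approximated efficiently in the hard games (Theorem 2).
- Finally, we show that with several states, and a corrupted set chosen state by state, a common reward does not prevent PPAD-hardness even for $n=3$ and $k=1$ (Theorem 3).

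### 1.1 Other Related Work

#### 1.1.1 Corrupted agents.

Equilibria that tolerate faulty players go back to Eliaz (2002). Sun & Wang (2026) study a centralized learner facing a hidden corrupted coalition. Their impossibility result rests on feedback that conceals the worst attack, whereas our oracle reveals it. Qin et al. (2026) show that a different notion of robustness preserves an exact potential in a class of trajectory games. We know of no published lower bound specific to the ARNEQ.

#### 1.1.2 Teams and adversaries.

Mixed equilibria of common-reward games are CLS-hard at exponentially small accuracy (Babichenko & Rubinstein, 2021), but easy at inverse-polynomial accuracy. The same holds for a team facing one known adversary (Anagnostides et al., 2023), and the approximation scheme extends to Markov games (Kalogiannis et al., 2023). Theorem 2 moves the hardness to inverse-polynomial accuracy. Anagnostides et al. (2026) prove PPAD-hardness at that accuracy for Nash equilibria between two known teams. Their adversaries deviate one at a time, while our attacker optimizes jointly.

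#### 1.1.3 Bottleneck games and stationary points.

Games whose utilities are minima over shared resources have a lexicographic potential (Harks et al., 2013a). Harks et al. (2013b) study the complexity of their pure and strong equilibria. We must handle all approximate mixed equilibria, and we reduce from finding stationary points in the plane (Vavasis, 1993; Bubeck & Mikulincer, 2020; Fearnley et al., 2021).

Two of our ingredients adapt earlier ideas. The chains of agents in Section 4 resemble Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012). The twins of Lemma 5 are a form of the imitation gadgets used by Babichenko & Rubinstein (2021), among others.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and identify $\mathbb R^2$ with $\mathbb C$, whose imaginary unit is $\mathbf i$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

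### 2.1 Preliminaries

A *one-state common-reward game* has players $[n]$, finite action sets $\mathcal A_i$ and a reward $\mathcal R:\prod_i\mathcal A_i\to[0,1]$. A joint policy $\pi$ consists of independent distributions $\pi_i$ on $\mathcal A_i$. We extend $\mathcal R$ to policies by taking expectations.

For a differentiable $f:[0,1]^2\to\mathbb R$, we call $p$ a *$\delta$-KKT point* if $\langle\nabla f(p),p'-p\rangle\le\delta\|p'-p\|$ for all $p'\in[0,1]^2$. Finding such points characterizes the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2021).

### 2.2 Attack Model

Fix $k<n$. An *attack on player $i$* is a set $K\subseteq[n]\setminus\{i\}$ with $|K|\le k$, together with actions $a_K$ for its members. We define

$$W_K(\pi)=\min_{a_K}\mathcal R(a_K,\pi_{-K}),\qquad U_i(\pi)=\min_{K\not\ni i,\ |K|\le k}W_K(\pi).$$

Randomizing over $K$ or $a_K$ would not help the attacker.

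### 2.3 Defense Objective

**Definition 1** *A joint policy $\pi$ is an $\epsilon$-ARNEQ if $U_i(\pi)\ge U_i(\pi_i',\pi_{-i})-\epsilon$ for all $i$ and $\pi_i'$.*

With one state the continuation value is a constant, so for $\epsilon=0$ this is Definition 2 of Nika et al. (2024).

Searching through all attacks is already expensive when $k$ is large. To separate that cost from the cost of reaching equilibrium, we give the learner a strong oracle.

**Definition 2** *On the query $(\pi,i)$, a $\xi$-oracle returns:*

- *$\mathcal R(\pi)$ and $U_i(\pi)$ up to error $\xi$, with $\mathcal R(\pi)$ exact if $\pi$ is deterministic;*
- *an attack on $i$ whose value is at most $U_i(\pi)+\xi$;*
- *a policy $\pi_i'$ that maximizes $U_i(\cdot,\pi_{-i})$ up to error $\xi$.*

An algorithm must succeed whichever valid answers it receives. A sampled rollout step costs one query.

## 3 Theoretical Results

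We first state the two lower bounds for one-state games. We then examine their tightness and turn to games with several states.

### 3.1 Lower Bounds with One State

**Theorem 1** *There are constants $c_0,C_0>0$ with the following property. Let $k\ge C_0$, $n\ge2k$ and $0<\epsilon\le k^{-C_0}$. Suppose that a randomized algorithm finds an $\epsilon$-ARNEQ with probability at least $2/3$ in every $n$-player one-state common-reward game with at most $1/\epsilon$ actions per player. Then it makes at least $\epsilon^{-c_0k}$ queries in the worst case, even to a $\xi$-oracle with $\xi=\epsilon^{c_0k}$.*

In particular, $2^{\Omega(n\log n)}$ queries can be necessary when $n=2k$ and both $1/\epsilon$ and the number of actions are polynomial in $n$.

**Theorem 2** *Finding an $\epsilon$-ARNEQ of a one-state common-reward game whose reward is given by a Boolean circuit is CLS-hard. This holds with $n=2k$, $\mathrm{poly}(n)$ actions per player and $\epsilon=1/\mathrm{poly}(n)$. In the hard games, a $\xi$-oracle can be implemented in randomized time polynomial in the input length and $1/\xi$.*

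*Proof sketch.* We design attacks that work only if every player outside a chosen group is corrupted. Only the members of that group fear such an attack. Each player then maximizes the minimum of the constraints in which it takes part.

Next, we arrange players in chains, each rotating $B$ times faster than its predecessor. A chain of $N$ players stores a number to precision about $B^{-N}$. A move by the fastest player barely changes this number, but it noticeably relaxes that player's own constraint, so it remains noticeably profitable. With three chains, every $B^{-O(1)}$-ARNEQ encodes a $B^{-\Omega(k)}$-KKT point of a given function in the plane. Section 4 gives the construction and Appendix A the full proof. □

### 3.2 Tightness

For comparison, we record the upper bound that follows from the lexicographic argument of Harks et al. (2013a). We make no attempt to optimize it.

**Proposition 1** *In a one-state common-reward game, an $\epsilon$-ARNEQ can be found with at most $2n\binom{\lfloor4/\epsilon\rfloor+k+1}{k+1}$ queries to an $(\epsilon/8)$-oracle.*

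In the range of Theorem 1, the optimal exponent of $1/\epsilon$ is therefore $\Theta(k)$. The bound is also polynomial if either $k$ or $\epsilon$ is constant. Thus, for games with an efficient oracle, neither can be made constant in Theorem 2 unless CLS has randomized polynomial-time algorithms.

### 3.3 Games with Several States

In a Markov game with discount $\gamma$, the definition of Nika et al. (2024) lets the attacker choose $K$ separately in each state. Given $\pi_{-i}$, let $V_i$ solve

$$V_i(s)=\max_{\pi_i(\cdot|s)}\ \min_{K\not\ni i,\ |K|\le k}\ \min_{a_K}\ \mathbb E\left[\mathcal R(s,a)+\gamma V_i(s')\right].$$

We call $\pi$ an $\epsilon$-ARNEQ if every $\pi_i(\cdot|s)$ attains this maximum up to $\epsilon$. A constant budget then no longer helps.

**Theorem 3** *With the corrupted set chosen state by state, finding an $\epsilon$-ARNEQ of an explicitly given common-reward Markov game is PPAD-hard for inverse-polynomial $\epsilon$. This holds for $n=3$, $k=1$, $\gamma=1/2$ and games that end after two steps.*

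## 4 The Hard Instances

We describe the construction as a continuous system. Lemmas 5 and 6 convert it into a finite common-reward game.

**Definition 3** *A $\Lambda$-smooth system has at most $\Lambda$ variables $w_i\in\mathcal D_i$, where $\mathcal D_i$ is $[0,1]$ or $[-2,2]^2$, and a family of constraints $g_c$. Each $g_c$ is a function of the variables in its scope $S_c$. The scopes are nonempty, distinct, and cover all variables. Each $g_c$ takes values in $[-\Lambda,0]$, and its gradient is $\Lambda$-Lipschitz with norm at most $\Lambda$.*

*Let $\mu_i(w)=\min_{c:\,i\in S_c}g_c(w)$. An escape at $w$ is a variable $i$ and a vector $d$, with $\|d\|\le1$ and $w_i+d/\Lambda\in\mathcal D_i$, such that*

$$\langle\nabla_ig_c(w),d\rangle\ge1/\Lambda\quad\text{whenever } i\in S_c\text{ and }g_c(w)<\mu_i(w)+1/\Lambda .$$

Our aim is a system in which every point without an escape reveals an almost stationary point of a given function.

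**Input and parameters.** We call $F:[-1,2]^2\to[2/5,3/5]$ *admissible* if $\nabla F$ is 1-Lipschitz, $\|\nabla F\|\le1$, and, for $\nu=1,2$,

$$\partial_\nu F(v)>0\ \text{ if }v_\nu\le1/4,\qquad\partial_\nu F(v)<0\ \text{ if }v_\nu\ge3/4. \tag{1}$$

Fix an admissible $F$ and integers $N\ge4$ and $B\ge10N$, with $B$ larger than a suitable absolute constant. Set

$$h=B^{-N},\qquad\delta=B^{3-N},\qquad\tau=B^{-10}.$$

Terms written $o(1)$ vanish as $B\to\infty$, uniformly in $N$ and $F$.

Fix a piecewise polynomial $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. Put $\kappa(\sigma)=\min(\sigma,0)\,(1-\psi(4\sigma))$. Then $\kappa$ is $C^2$, satisfies $\min(\sigma,0)\le\kappa(\sigma)\le0$, and equals $\sigma$ for $\sigma\le-1/2$.

**Chains.** A chain of length $J$ has variables $w_0\in[0,1]$ and $w_1,\dots,w_J\in[-2,2]^2$. Its *targets* are

$$T_1=e^{\mathbf iBw_0},\qquad T_l=\big(1-\psi(4|w_{l-1}|)\big)\left(\frac{w_{l-1}}{|w_{l-1}|}\right)^{B}\quad(l\ge2),$$

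where the second expression is 0 at $w_{l-1}=0$. Its *residuals* are $q_l=w_l-T_l$. *Link $l$* is the constraint $-|q_l|^2$, with scope $\{w_{l-1},w_l\}$.

Suppose that $|q_1|,\dots,|q_j|\le1/2$. By induction $|T_l|=1$ for $l\le j$, and we can define angles

$$\theta_0=w_0,\qquad\theta_l=B\theta_{l-1}+\operatorname{Arg}(w_l/T_l)\quad(1\le l\le j).$$

Then $T_l=e^{\mathbf iB\theta_{l-1}}$, and $\theta_l$ is a continuous choice of the argument of $w_l$ for $l\ge1$. Hence, locally, each $\theta_l$ depends on $w_l$ alone and has bounded first and second derivatives. The *reading* of the chain at depth $j$ is

$$D_j=\frac{\theta_0+\dots+\theta_j}{\Sigma_j},\qquad\Sigma_j=1+B+\dots+B^j\in[B^j,2B^j].$$

We use chains $X$ and $Y$ of length $N$ and a chain $Z$ of length $2N$. The first two store the point $v=(D^X_N,D^Y_N)$. The third stores a height, whose excess over the graph of $F$ at depth $j$ is

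$$\Delta_j=D_j^Z-F(v).$$

**The drive and the barriers.** The *drive* is the constraint $\tau(w_0^Z-2)$, with scope $\{w_0^Z\}$. It pushes the height upward.

The barriers resist once the excess reaches the local scale of $F$. We measure that scale by

$$\omega(v)=h\sqrt{\delta^2+\|G(v)\|^2},\qquad G_\nu(v)=\frac{F(v+\delta e_\nu)-F(v)}{\delta},$$

where $e_1,e_2$ are the unit vectors.

For $0\le j\le2N$, *barrier $j$* has as its scope all of $X$ and $Y$, together with $w_0^Z,\dots,w_j^Z$. Let $Q_j$ be the sum of the squared residuals of the links inside this scope. The barrier is the constraint $\tau b_j$, where

$$y_j=\log_B(B^j\Delta_j),\qquad\sigma_j=\log_B\frac{\omega(v)}{\Delta_j}+\frac{y_j^2}{4}-2,\qquad b_j=\psi(32Q_j)\,\psi(y_j)\,\kappa(\sigma_j).$$

We set $b_j=0$ if $Q_j\ge1/16$ or $\Delta_j\le0$. The term $y_j^2/4$ makes the lowest barrier the one whose depth matches the size of the excess.

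The system has $4N+3$ variables and $6N+2$ constraints. If the drive is lower than all barriers, the height can rise. If a barrier is lower than the drive, the height can fall. If they are tied, $v$ can move uphill on $F$, unless $\nabla F(v)$ is tiny.

## 5 Concluding Discussion

We showed that a common reward does not make the ARNEQ tractable as the corruption budget grows, even when attacks and best responses are supplied. Under the attack model of Nika et al. (2024), a potential function alone therefore cannot give a learning guarantee that is polynomial in $k$, $1/\epsilon$ and the number of actions. Such a guarantee needs further restrictions on the attack or the game.

Our results leave several questions open. The constant $c_0$ is small, and Theorem 1 says nothing about small budgets or oracles of infinite precision. Theorem 2 uses a circuit representation and polynomially many actions. It would be interesting to know whether it extends to binary actions or to rewards that are sums of local terms.

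## References

- I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, S. McAleer. Algorithms and complexity for computing Nash equilibria in adversarial team games. arXiv:2301.02129, 2023.
- I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.
- Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. STOC, 2021.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020. arXiv:2001.02968.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. Journal of the ACM, 2009.
- K. Eliaz. Fault tolerant implementation. Review of Economic Studies, 2002.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. STOC, 2021. arXiv:2011.01929.
- M. Gürbüzbalaban, M. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Analysis, 2012.
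- T. Harks, M. Klimm, R. Möhring. Strong equilibria in games with the lexicographical improvement property. International Journal of Game Theory, 2013a.
- T. Harks, M. Hoefer, M. Klimm, A. Skopalik. Computing pure Nash and strong equilibria in bottleneck congestion games. Mathematical Programming, 2013b.
- F. Kalogiannis et al. Efficiently computing Nash equilibria in adversarial team Markov games. ICLR, 2023.
- A. Nika, J. Nöther, A. Singla, G. Radanović. Defending against unknown corrupted agents: Reinforcement learning of adversarially robust Nash equilibria. TMLR, 2024.
- V. Qin, N. Lanzetti, S. Bolognani, H. Balakrishnan. Strategically robust game-theoretic multi-agent trajectory optimization. arXiv:2609.35142, 2026.
- X. Sun, Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.
- S. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.

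# Appendix

## A Proof of the Lower Bounds (Theorems 1 and 2)

Lemma 1 turns an arbitrary smooth function into an admissible one. Lemmas 2–4 analyze the system of Section 4. Lemmas 5 and 6 turn that system into a game. We combine them in Section A.2.

### A.1 Auxiliary Results

**Lemma 1** *Let $f:[0,1]^2\to\mathbb R$ have a 1-Lipschitz gradient. There is an admissible $F$ such that, for $0<\beta\le1/2$, each of the following takes $O(\log(1/\beta))$ evaluations of $f$ and $\nabla f$:*

1. *computing $F(v)$ up to error $\beta$;*
2. *computing an $O(\beta)$-KKT point of $f$ from any $v$ with $\|\nabla F(v)\|\le\beta$.*

**Proof:** We use the Moreau envelope. For $x\in\mathbb R^2$, the function $f_x(p)=f(p)-\|p-x\|^2$ is 1-strongly concave and has a 3-Lipschitz gradient. Let $p(x)$ be its maximizer on $[0,1]^2$ and $E(x)$ its maximum. Strong concavity makes $p(\cdot)$ 2-Lipschitz, and Danskin's theorem gives $\nabla E(x)=2(p(x)-x)$. Put

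$$F(v)=\tfrac12+\big(E(4v-(\tfrac32,\tfrac32))-E(0)\big)/C .$$

For a large absolute constant $C$, the required bounds on $F$ and $\nabla F$ hold. Condition (1) follows from $p(x)\in[0,1]^2$.

Projected gradient ascent on $f_x$ with step $1/3$ converges to $p(x)$ at a fixed linear rate. If one step leads from $p$ to $p'$, the optimality condition of the projection shows that $p'$ is a $6\|p'-p\|$-KKT point of $f_x$. Concavity then gives $E(x)-f_x(p')=O(\|p'-p\|)$, which proves the first claim. The second follows from

$$\nabla f(p')=\nabla f_x(p')+\nabla E(x)+2(p'-p(x)).$$

Rounding all iterates except the last keeps bit lengths polynomial. □

Next, we show that the readings of a chain at different depths agree.

**Lemma 2** *Let $j\le J\le2N$, and suppose that a chain has $|q_1|,\dots,|q_J|\le r\le1/2$. Then*

$$|D_j-w_0|\le4r/B,\qquad|D_j-\theta_J/B^J|\le rB^{-j}.$$

**Proof:** We have $|\operatorname{Arg}(w_l/T_l)|\le2r$. Summing a geometric series gives

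$$|\theta_l/B^l-\theta_{l'}/B^{l'}|\le4rB^{-l-1}\qquad(l\le l'\le J).$$

The reading $D_j$ is an average of the numbers $\theta_l/B^l$, $l\le j$, with weights $B^l/\Sigma_j\le B^{l-j}$. This proves the first bound. It also bounds the second quantity by $4r(j+1)B^{-j-1}\le rB^{-j}$. □

In particular, $F(v)$ and $\omega(v)$ are defined whenever the angles of $X$ and $Y$ are. Since $\|G-\nabla F\|\le\delta$, we have

$$h\delta\le\omega\le3h,\qquad h\|\nabla F\|\le2\omega,\qquad\omega\le3h\|\nabla F\|\ \text{ if }\|\nabla F\|>\delta. \tag{2}$$

Each $\nabla G_\nu$ has norm at most 1 and is $(2/\delta)$-Lipschitz. The chain rule therefore gives

$$\|\nabla\ln\omega\|=O(1/\delta),\qquad\nabla\ln\omega\text{ is }O(1/\delta^2)\text{-Lipschitz}. \tag{3}$$

Although the system involves exponentially small scales, its smoothness is polynomial in $B$.

**Lemma 3** *We have $-B\le b_j\le0$ for all $j$. There is an absolute integer constant $C_1\ge13$ such that the system is $\Lambda$-smooth for $\Lambda=B^{C_1}$.*

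**Proof:** The drive, the links and the factors $\psi(32Q_j)$ have values and first two derivatives bounded by $B^{O(1)}$. It remains to treat the other factors of the barriers.

Put $\rho_j=\log_B(B^j\omega)$. By (2), $\rho_j\ge3-2N$, and so

$$\sigma_j=\rho_j-y_j+y_j^2/4-2\ \ge\ \rho_j-3\ \ge\ -2N .$$

This gives the bounds on $b_j$. It also shows that $b_j=0$ wherever $\rho_j\ge3$.

Consider the relatively open set on which $Q_j<1/4$ and $\rho_j<4$. There, (2) and $h\le\delta$ give

$$B^jh\|\nabla F\|\le2B^4,\qquad B^jh^2\le B^4.$$

The derivative of $D_j^Z$ in each angle is at most $B^{-j}$, and that of each coordinate of $v$ is at most $h$. Hence the gradient of $B^j\Delta_j$ has norm and local Lipschitz constant $B^{O(1)}$. By (3), the same is true of $\rho_j$.

The product $\psi(y_j)\kappa(\sigma_j)$ is a $C^2$ function of the pair $(B^j\Delta_j,\rho_j)$. It vanishes unless the first entry lies in $[B^{-2},B^2]$, and $|\rho_j|\le B$. Its first two derivatives in this pair are therefore $B^{O(1)}$. This bounds $\nabla b_j$ and its local Lipschitz constant on the set above.

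Every other point has a neighborhood on which $b_j=0$. As the domain is convex, the local bounds hold globally. □

The next lemma is the core of the argument.

**Lemma 4** *If there is no escape at $w$, then all residuals have modulus at most $B^{-4}$, and $\|\nabla F(v)\|\le\delta$.*

**Proof:** Let $\mu$ be the smallest constraint value at $w$. The drive shows that $\mu\le-\tau$. Split $[\mu,\mu+\tau/100]$ into $B$ equal intervals. There are fewer than $B$ constraints, so the interior of one interval contains no constraint value. Let $t$ be its left endpoint, and call a constraint *tight* if its value is at most $t$. All other constraints have value at least $t+\tau/(100B)$.

Call a pair $(i,d)$ with $\|d\|\le1$ a *good move* if:

- variable $i$ lies in the scope of a tight constraint;
- $w_i+B^{-6}d\in\mathcal D_i$;
- every tight constraint containing $i$ has derivative at least $B^{-13}$ along $d$.

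For such a pair, $\mu_i(w)\le t$, so every constraint below $\mu_i(w)+1/\Lambda$ is tight. A good move is thus an escape, and none exists. Note also that a tight link has $|q_l|^2\ge0.99\tau$, and hence $|q_l|\ge B^{-6}$.

*Step 1: the residuals are small.* Suppose that only links are tight. In a chain with a tight link, let $l$ be the last one, and move $w_l$ toward $T_l$ along $d=-q_l/|q_l|$. Link $l$ is the only tight constraint containing $w_l$, and its derivative is $2|q_l|$. This would be a good move.

So the drive or a barrier is tight. By Lemma 3, $\mu\ge-2B\tau$, and every residual has modulus at most $\sqrt{2B\tau}\le B^{-4}$. In particular, all factors $\psi(32Q_j)$ equal 1 near $w$.

*Step 2: a tight barrier has $|y_j|<0.9$.* If barrier $j$ is tight, then $b_j\le-0.99$. Hence $|y_j|<2$ and $\sigma_j\le b_j\le-0.99$. Put $\Delta=\theta^Z_{2N}/B^{2N}-F(v)$. By Lemma 2,

$$|\Delta_{j'}-\Delta|\le B^{-4-j'}\quad\text{for every }j'. \tag{4}$$

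Since $\Delta_j\ge B^{-j-2}$, we get $\Delta=(1+o(1))\Delta_j$.

The bound $\sigma_j\le-0.99$ gives $\Delta_j\ge\omega B^{-1.01}\ge B^{1.99-2N}$. Lemma 2 and $F\ge2/5$ give $\Delta<1$. Thus an integer $j^*$ nearest to $-\log_B\Delta$ lies in $[0,2N]$. By (4), $\Delta_{j^*}=(1+o(1))\Delta$ and $|y_{j^*}|\le1/2+o(1)$. Therefore

$$\sigma_{j^*}\le\sigma_j-y_j^2/4+1/16+o(1).$$

If $|y_j|\ge0.9$, this yields $b_{j^*}=\sigma_{j^*}\le b_j-0.1$, which contradicts $\tau b_j\le\mu+\tau/100$.

Consequently, every tight barrier satisfies $b_j=\sigma_j$ near $w$, and its differential is

$$\mathrm db_j=\frac1{\ln B}\left(\mathrm d\ln\omega-\Big(1-\frac{y_j}2\Big)\frac{\mathrm d\Delta_j}{\Delta_j}\right),\qquad1-\frac{y_j}2\ge\frac12. \tag{5}$$

*Step 3: one chain is pushed in a single direction.* Assume, for a contradiction, that $\|\nabla F(v)\|>\delta$. We find a chain and a sign $s\in\{-1,1\}$ with two properties.

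- **(P1)** The chain's variable $w_0$ lies in the scope of a tight drive or barrier, and $w_0+s/10\in[0,1]$.
- **(P2)** If $g$ is a tight drive or barrier whose scope contains the chain's variable $w_l$, then $s\,\partial g/\partial\theta_l\ge\tau B^{-2}$.

*Case (a): the drive is tight and no barrier is.* Take $Z$ and $s=1$. Property (P2) is immediate. If $w_0^Z>0.9$, then $\Delta_0\in[0.3,0.6]$ and $y_0=o(1)$. By (2), $b_0=\sigma_0\le-N-2+o(1)$. The drive is at least $-2\tau$, so it could not be tight. This proves (P1).

*Case (b): a barrier is tight and the drive is not.* Take $Z$ and $s=-1$. A tight barrier has $\Sigma_j\Delta_j\le2B^{y_j}\le2B$. For $l\le j$, (5) gives

$$-\frac{\partial b_j}{\partial\theta^Z_l}\ge\frac1{4B\ln B}\ge B^{-2}.$$

Moreover, $\Delta_j>0$ implies $D_j^Z>2/5$. Lemma 2 then gives (P1).

*Case (c): the drive and a barrier are both tight.* Now $\mu\ge-2.01\tau$, so every tight barrier has $\sigma_j\ge-2.01$. Together with $|y_j|<0.9$, this gives $\Delta_j\le B\omega$.

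By symmetry, suppose that $|\partial_1F(v)|\ge\|\nabla F(v)\|/2$. Take $X$ and $s=\operatorname{sign}\partial_1F(v)$. By (2), $\Delta_j\le6Bh|\partial_1F(v)|$. Using (3) and (5), we obtain

$$s\frac{\partial b_j}{\partial\theta^X_l}\ge\frac1{\Sigma_N\ln B}\left(\frac1{12Bh}-O(1/\delta)\right)\ge\frac1{2\ln B}\left(\frac1{12B}-O(B^{-3})\right)\ge B^{-2}.$$

By (1), $v_1<3/4$ if $s=1$, and $v_1>1/4$ if $s=-1$. Lemma 2 again gives (P1).

*Step 4: some variable of this chain has a good move.* Write $q_l=(\alpha_l+\mathbf i\beta_l)T_l$ with $\alpha_l,\beta_l$ real. Call a tight link *ahead* if $s\beta_l>|q_l|/2$, and *behind* otherwise. Let $l$ be the last link that is behind, with $l=0$ if there is none. We move $w_l$ along

$$d=s\quad(l=0),\qquad d=\frac47\left(-\frac{q_l}{|q_l|}+\frac34\,\mathbf i\,s\,T_l\right)\quad(l\ge1).$$

Here $|d|\le1$, the move is feasible, and $w_l$ lies in the scope of a tight constraint. For $l=0$ this is (P1). For $l\ge1$ it holds because link $l$ is tight and $|w_l|\le1+B^{-4}$.

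Let $\dot\theta$ be the derivative of $\theta_l$ along $d$. If $l=0$, then $s\dot\theta=1$. Otherwise,

$$s\dot\theta=s\operatorname{Im}(d/w_l)=\frac47\left(\frac34-\frac{s\beta_l}{|q_l|}\right)+O(B^{-4})\ge\frac18 .$$

No other angle changes. Three kinds of tight constraints can contain $w_l$.

- Link $l$, if $l\ge1$, has derivative $\frac87\left(|q_l|-\frac34s\beta_l\right)\ge\frac57|q_l|$.
- Link $l+1$, if it exists and is tight, is ahead. Its target moves with velocity $\mathbf iB\dot\theta\,T_{l+1}$, so its derivative is $2B\dot\theta\beta_{l+1}\ge B|q_{l+1}|/8$.
- A tight drive or barrier has derivative at least $\tau B^{-2}/8$, by (P2).

All these derivatives are at least $B^{-13}$. We have found a good move, a contradiction. □

We now pass to finite games. A *bottleneck game* has finite action sets and constraints $g_c$, each depending on the actions of the players in its scope $S_c$. As before, the scopes are nonempty, distinct, and cover all players. Under a mixed profile, player $i$ receives $\min_{c:\,i\in S_c}\mathbb E[g_c]$.

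**Lemma 5** *Let $\Lambda\ge20$ be an integer and $L=\Lambda^{10}$. Every $\Lambda$-smooth system with $p$ variables yields a bottleneck game with $2p$ players, $O(L^2)$ actions per player, and constraint values in $[-32L,1]$. At every $(1/L)$-approximate equilibrium, the mean actions of the first $p$ players form a point with no escape.*

**Proof:** For each variable $i$, create a player $i$ and a twin $i'$. Both choose from the grid of spacing $1/L$ in $\mathcal D_i$. Keep the original constraints on the original players, and add the *twin constraints* $1-L\|a_i-a_{i'}\|^2$.

Fix a $(1/L)$-approximate equilibrium. Put $w_i=\mathbb E\,a_i$ and $\operatorname{Var}(a_i)=\mathbb E\|a_i-w_i\|^2$. The twin receives

$$1-L\operatorname{Var}(a_i)-L\,\mathbb E\|a_{i'}-w_i\|^2.$$

It could play the grid point nearest to $w_i$, so $\mathbb E\|a_{i'}-w_i\|^2\le2/L^2$. Hence, if player $i$ deviates to a grid point $b$ with $\|b-w_i\|\le\Lambda^{-5}/2$, its twin constraint has expectation at least

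$$1-2L\left(\Lambda^{-10}/4+2/L^2\right)\ge1/4. \tag{6}$$

Player $i$ can therefore secure $-\Lambda$. At the equilibrium, its twin constraint is then at least $-\Lambda-1/L$, which forces $\operatorname{Var}(a_i)\le2\Lambda/L$. The variances sum to at most $2\Lambda^{-8}$. A Taylor expansion around the mean gives

$$|\mathbb E\,g_c(a)-g_c(w)|\le\Lambda^{-7} \tag{7}$$

for every original constraint. The same bound holds if $a_i$ and $w_i$ are both replaced by a fixed grid point.

Suppose that $(i,d)$ is an escape at $w$. Let $b$ be a grid point within $1/L$ of $w_i+\Lambda^{-5}d/4$, and consider an original constraint containing $i$. If $g_c(w)<\mu_i(w)+1/\Lambda$, smoothness gives

$$g_c(b,w_{-i})\ge\mu_i(w)+\Lambda^{-6}/4-2\Lambda^{-9}.$$

Otherwise $g_c(b,w_{-i})\ge\mu_i(w)+1/\Lambda-\Lambda^{-4}$, which is larger. The bound (6) for the twin constraint is larger too, since $\mu_i(w)\le0$.

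By (7), player $i$ currently receives at most $\mu_i(w)+\Lambda^{-7}$. Deviating to $b$ therefore gains at least $\Lambda^{-6}/4-2\Lambda^{-9}-2\Lambda^{-7}>1/L$, a contradiction. □

The last lemma uses the fact that a player ignores attacks in which it is corrupted.

**Lemma 6** *Consider a bottleneck game with $P\le k$ players, at most $m$ actions per player, and $M$ constraints with values in $[0,1/2]$. There is a one-state common-reward game with $n=2k$ players and at most $2m$ actions per player such that:*

1. *one evaluation of $\mathcal R$ takes at most one evaluation of a constraint;*
2. *every $\epsilon$-ARNEQ induces an $18n^3\epsilon$-approximate equilibrium of the bottleneck game;*
3. *a query to a $\xi$-oracle can be answered, with failure probability $\beta$, using $O(Mm\,\xi^{-2}\log(Mm/\beta))$ constraint evaluations and polynomial additional work.*

**Proof:** Call the original players *workers*, and add $2k-P$ *guards*. Each player chooses whether to raise a flag, and each worker also chooses an original action. Let $K_c$ consist of the workers outside $S_c$ and the first $k-P+|S_c|$ guards. These sets are distinct and have size $k$. If $\Phi$ is the set of players who raise their flags, define

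$$\mathcal R(a)=\frac{n-|\Phi|+\Gamma(a)}{n+1},\qquad\Gamma(a)=\begin{cases}g_c(a_{S_c})&\text{if }\Phi=K_c\text{ for some }c,\\1/2&\text{otherwise.}\end{cases}$$

The first claim is immediate.

Raising one more flag always lowers $\mathcal R$ by at least $1/(2n+2)$. Also, enlarging $K$ cannot increase $W_K$. We may thus assume that an attack corrupts exactly $k$ players and raises all their flags. Let $\varphi_j$ be the probability that $\pi_j$ raises its flag. For $|K|=k$, we obtain

$$(n+1)W_K(\pi)=n-k+\frac12-\sum_{j\notin K}\varphi_j-\sum_c\mathbf 1[K=K_c]\,H_c(\pi), \tag{8}$$

where $H_c(\pi)=\mathbb E\big[(1/2-g_c)\,\mathbf 1[\text{no flag outside }K_c\text{ is raised}]\big]$.

Let $\pi$ be an $\epsilon$-ARNEQ. By lowering its flag, player $j$ would gain at least $\varphi_j/(2n+2)$, so $\varphi_j\le(2n+2)\epsilon$. Lowering all flags changes the distribution of play by at most $2n(n+1)\epsilon$ in total variation. The resulting profile $\pi^\circ$ is therefore a $(2n+1)^2\epsilon$-ARNEQ.

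A worker $i$ lies outside $K_c$ exactly when $i\in S_c$. On profiles without raised flags, (8) thus gives

$$(n+1)U_i=n-k+\min_{c:\,i\in S_c}\mathbb E[g_c].$$

Since $(n+1)(2n+1)^2\le18n^3$, the second claim follows.

For the third claim, let $K^*$ consist of the $k$ players other than $i$ with the smallest $\varphi_j$. By (8), the minimum defining $U_i(\cdot,\pi_{-i})$ is always attained at $K^*$ or at some $K_c\not\ni i$. Each of the corresponding functions $W_K$ is affine in $\pi_i$.

Estimate $\mathcal R(\pi)$ and all the numbers $H_c(a_i,\pi_{-i})$ up to error $\xi/3$ by sampling. Hoeffding's inequality gives the stated number of samples. The estimates determine each of these affine functions up to error $\xi/3$. They yield the value and the attack directly, and the best response through a linear program. □

### A.2 The Proofs of Theorems 1 and 2

We rely on two published results. Both concern functions $f:[0,1]^2\to\mathbb R$ with a 1-Lipschitz gradient.

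**Theorem 4 (Bubeck & Mikulincer, 2020, Section 6)** *A randomized algorithm that finds a $\delta$-KKT point of every such $f$ with probability at least $1/2$ needs $\Omega(\delta^{-1/3})$ evaluations of $f$ and $\nabla f$.*

Their bound is $\delta^{-1/2}$ up to logarithmic factors, and the weaker form above is enough here. The exact success probability is immaterial, because one gradient evaluation verifies a solution.

**Theorem 5 (Fearnley et al., 2021, Theorem 5.1)** *Finding a $\delta$-KKT point is CLS-hard when $\delta$ is given in binary and $f,\nabla f$ are given by arithmetic circuits that can be evaluated in polynomial time. This holds under the promise that the circuits describe such a function.*

**The reduction.** Let $f$ be given, and choose $N,B$ as in Section 4 with $8N+6\le k\le B$. Build $F$ by Lemma 1, the system by Section 4, and a bottleneck game with $8N+6$ players by Lemmas 3 and 5. Map all its constraints into $[0,1/2]$ by one affine map of slope $1/(66L)$.

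Next, replace each constraint by a deterministically computed rational approximation in $[0,1/2]$, with error at most $1/(300L^2)$. A barrier is a $B^{O(1)}$-Lipschitz function of $(Q_j,B^j\Delta_j,\rho_j)$, so three values of $F$ with error $B^{-O(N)}$ suffice. By Lemma 1, each constraint evaluation costs $B^{O(1)}$ evaluations of $f$ and $\nabla f$. Finally, apply Lemma 6.

For an absolute integer constant $C_2$, the resulting game has at most $B^{C_2}$ actions per player, and $18(2k)^3B^{-C_2}\le1/(200L^2)$. Since $1/200+2/300<1/66$, every $B^{-C_2}$-ARNEQ induces a $(1/L)$-approximate equilibrium of the game of Lemma 5.

By Lemmas 4 and 5, its mean actions encode a point $v$ with $\|\nabla F(v)\|\le\delta$. Compute $v$ up to error $\delta$ and apply Lemma 1. Thus **every $B^{-C_2}$-ARNEQ yields an $O(B^{3-N})$-KKT point of $f$.**

**Proof of Theorem 1:** Set $N=\lfloor(k-6)/8\rfloor$ and $B=\lfloor\epsilon^{-1/C_2}\rfloor$. If $C_0$ is large enough, all conditions on $N$ and $B$ hold. Moreover, $B^{N-3}\ge\epsilon^{-c_1k}$ for an absolute constant $c_1>0$. The game has at most $1/\epsilon$ actions per player, and $\epsilon\le B^{-C_2}$.

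If $n>2k$, add players with a single action. They do not change the other players' values. Queries about them are answered as in Lemma 6, with no worker or guard excluded from the attack.

Put $c_0=c_1/10$, and suppose that an algorithm succeeds with at most $\epsilon^{-c_0k}$ queries of tolerance $\xi=\epsilon^{c_0k}$. Answer each query by Lemma 6, with failure probability $\epsilon^{c_0k}/10$. With probability at least $2/3-1/10>1/2$, we obtain an $O(\epsilon^{c_1k})$-KKT point of $f$.

This uses at most $\epsilon^{-3c_0k-O(1)}$ evaluations of $f$ and $\nabla f$, whereas Theorem 4 requires $\Omega(\epsilon^{-c_1k/3})$. As $3c_0<c_1/3$, this is a contradiction once $C_0$ is large enough. □

**Proof of Theorem 2:** Take an instance of Theorem 5 with accuracy $\delta_0$. Choose $N=O(\log(1/\delta_0))$ large enough that the reduction returns a $\delta_0$-KKT point. Set $k=8N+6$, let $B$ be the larger of $2k$ and the required absolute constant, and put $\epsilon=B^{-C_2}$.

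Both $1/\epsilon$ and the number of actions are polynomial in $n=2k$. The reward and the decoding are computable in polynomial time, so a Boolean circuit for the reward can be constructed in polynomial time. Lemma 6 provides the oracle. □

## B Proof of the Upper Bound (Proposition 1)

Scan the players. For each one, obtain an approximate best response and estimate its gain, using two queries. If the estimated gain is at least $\epsilon/2$, adopt the response and restart the scan. Every update has true gain at least $\epsilon/4$. If a scan makes no update, no player can gain more than $\epsilon/2+3\epsilon/8<\epsilon$.

Suppose that an update by player $i$ changes $\pi$ to $\pi'$. If $i\in K$, then $W_K$ is unchanged. If $i\notin K$ and $|K|\le k$, then $W_K(\pi')\ge U_i(\pi')$. Hence, for every $j$,

$$U_j(\pi')\ge\min\{U_j(\pi),U_i(\pi')\}.$$

Call $\lfloor4U_j/\epsilon\rfloor$ the *level* of player $j$, and let $\ell$ be the level of $i$ before the update. The number of players of level at most $t$ does not increase for $t<\ell$, and it strictly decreases for $t=\ell$. These counts decrease lexicographically, so no multiset of levels occurs twice.

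Every player outside a set $K$ that minimizes $W_K$ over $|K|\le k$ has the lowest level. There are at least $n-k$ such players, so the multiset is determined by its $k+1$ largest entries. There are at most $\binom{\lfloor4/\epsilon\rfloor+k+1}{k+1}$ choices for these entries, and each scan uses at most $2n$ queries. □

## C Proof of PPAD-Hardness (Theorem 3)

Finding a $1/\mathrm{poly}(m)$-approximate Nash equilibrium of a bimatrix game $M^1,M^2\in[0,1]^{m\times m}$ is PPAD-hard (Chen et al., 2009). We embed such a game in a three-player Markov game.

In the initial state, players 1 and 2 choose $a,b\in[m]$, and player 3 chooses a flag $\phi_3\in\{0,1\}$. The reward is $1-\phi_3$, and the next state is $s_{ab}$. In $s_{ab}$, players 1 and 2 choose flags $\phi_1,\phi_2$, where action 1 means a raised flag. The reward there is

$$1-\frac{\phi_2(2-M^1_{ab})+\phi_1(2-M^2_{ab})}4 .$$

The game then enters an absorbing state with reward 0.

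In $s_{ab}$, player $i\in\{1,2\}$ does best to lower its flag, and the worst attack raises the flag of the other of these two players. Hence $V_i(s_{ab})=(2+M^i_{ab})/4$.

Let $\pi$ be an $\epsilon$-ARNEQ with $\epsilon\le1/2$, and let $x,y$ be the policies of players 1 and 2 in the initial state. The flag of player 3 does not affect the transition, so player 3 raises it with probability at most $\epsilon$. An attack in the initial state that spares player 3 therefore leaves player $i\in\{1,2\}$ at least $1/2$. Corrupting player 3 and raising its flag leaves

$$\frac{2+x^\top M^iy}{8}\le\frac38 .$$

This attack is thus the worst one, whatever player $i$ chooses. The ARNEQ condition in the initial state then says that $(x,y)$ is an $8\epsilon$-approximate Nash equilibrium of $(M^1,M^2)$. □
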